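# Variational Inequalities with Nested Semi-Infinite Constraints: First-order Complexity at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** First-order methods for semi-infinite constraints avoid projection onto the feasible set, but they still project onto the index sets. We ask what happens when the index sets are themselves defined by semi-infinite constraints, and so on to depth $d$. For monotone variational inequalities with $m$ such constraint families, the answer depends on how the error is measured. If every constraint is allowed a tolerance $\varepsilon$, then $O(md\,\varepsilon^{-1}\log(m/\varepsilon))$ evaluations of each smooth function suffice. This bound needs no constraint qualification and no Lagrange multipliers at any level. If the error is measured with the exact index sets, and these have Slater margin $\rho$, then the complexity of a smooth function at depth $l$ is $\rho^{1-l}/\varepsilon$, up to logarithms and a polynomial in $m$. We prove both the upper and the lower bound. The cost of depth is thus polynomial under the first criterion and exponential under the second. Moment-based and Wasserstein distributionally robust constraints are instances of depth two and three.

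## 1 Introduction

Given a compact convex set $\widetilde X$ and a monotone operator $F$, the variational inequality (VI) problem, in its weak form, asks for
$$x^*\in\widetilde X\quad\text{such that}\quad \langle F(x),x^*-x\rangle\le 0\quad\forall x\in\widetilde X. \tag{1.1}$$
Thilakasiri and Boob [1] study (1.1) on the set
$$\widetilde X=\{x\in X:\ g_i(x,y)\le 0\ \ \forall y\in Y_i,\ i=1,\dots,m\}, \tag{1.2}$$
where each $g_i$ is convex–concave. Their PD-ConEx method projects only onto $X$ and the index sets $Y_i$. It reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations on smooth problems that have Lagrange multipliers.

In the main application of [1], however, the $Y_i$ are ambiguity sets that are themselves hard to project onto. The authors respond by dualizing the linear constraints of these sets. This suggests a general question: *what does the problem cost if each index set again has the form (1.2), recursively?*

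To state the problem, take a rooted tree with nodes $0,1,\dots,m$, root $0$, and depth $d\ge1$. Write $p(i)$ for the parent of $i$ and $C(i)$ for its set of children. Each node carries a simple set $X_i$, and each node $i\ge1$ carries a convex–concave function $g_i$ on $X_{p(i)}\times X_i$. Starting from the leaves, define
$$S_i=\{x\in X_i:\ g_j(x,y)\le0\ \ \forall y\in S_j,\ j\in C(i)\},\qquad \widetilde X=S_0. \tag{1.3}$$
All these sets are convex, and (1.2) is the case $d=1$.

The two obvious approaches both degrade with depth. Solving every inner maximization from scratch multiplies the iteration counts of the levels. Dualizing every level weights $g_i$ by the product of the multipliers along its path. These multipliers may not exist, and when they do, their product can be exponentially large in $d$.

Depth two arises whenever an uncertainty set is described by convex inequalities. Depth three arises when an ambiguity set is described by infinitely many test functions, as in [11], and the test functions obey constraints of their own. A Wasserstein ball is an example.

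### 1.1 Literature Review

First-order methods for constraints of depth one include the online schemes of Ben-Tal et al. [3] and Ho-Nguyen and Kılınç-Karzan [4], and the primal–dual methods of Postek and Shtern [5] and Yao, Lin, and Yang [2]. The method of [1] treats monotone VIs. These works rely on projections or prox-mappings for the index sets, or for simple sets whose intersection is the index set.

An explicitly described index set can often be removed by duality under a regularity condition [6]. Xu and Ying [7] give first-order methods for minimax problems with function constraints on the maximizing variable, using a Slater point. For finitely many constraints, Zhang, He, and Muehlebach [8] and Deng, Lan, and Lin [9] remove or weaken the dependence on multipliers. Wu, Luo, and Ouyang [10] count operator and constraint evaluations separately. We know of no first-order complexity bound for (1.3) at general depth. The sets $S_j$ in (1.3) do not depend on the outer variables. When they do, even multilevel linear programs are hard for the levels of the polynomial hierarchy [12].

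Several of our tools are borrowed. Our tolerances follow weak optimization [13] and $\delta$-decidability [14]. Our change of multipliers is the sequence form of an extensive game [15], combined with the perspective lifting used in [5]. The inner loop uses Tseng's correction step [16] and lets functions run at different frequencies, as in mirror-prox sliding [17]. The outer loop uses accuracy certificates for cutting-plane methods [18], in the manner of [19]. The bilinear function in our lower bound is of the standard type from [21, 22].

### 1.2 Contributions

First, we show that nesting has only polynomial cost when each constraint has a tolerance $\varepsilon_i$. Up to a common factor $O(md\log(m/\varepsilon_{\min}))$, each function is evaluated only as often as Mirror-Prox [23] would evaluate it over two simple sets (Theorem 2.4). No regularity condition is needed. The main step is an error bound at each node that is uniform in the multipliers, so that errors do not accumulate along the tree.

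Second, we give a bound that is linear in the total dimension, linear in the depth, and logarithmic in the accuracy (Theorem 2.5).

Third, we determine the cost of measuring the error with the exact index sets. For smooth normalized data with Slater margin $\rho$, a function at depth $l$ costs $\rho^{1-l}/\varepsilon$ evaluations, up to logarithms and a polynomial in $m$. One method attains this at all levels simultaneously, and no deterministic method does better (Theorems 3.1 and 3.2).

Finally, we apply the method to the ambiguity sets of [1]. For moment-based sets we obtain a feasibility guarantee that does not depend on the conditioning of the moment equations.

### 1.3 Notation and Preliminaries

Norms are Euclidean, $\Pi$ denotes projection, $[t]_+=\max\{t,0\}$, and $\Delta_N$ is the standard simplex in $\mathbb R^N$. We set $p(0)=0$, but the root is not its own child.

**Assumption 1 (Convexity and Compactness).** Each $X_i\subset\mathbb R^{n_i}$ is nonempty, convex, and compact. The number $D_i>0$ bounds the diameters of $X_{p(i)}$ and $X_i$. The operator $F$ is monotone on $X_0$. For $i\ge1$, the function $g_i(x,y)$ is convex in $x$ and concave in $y$.

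For $i\ge1$, fix a subgradient $g'_{i,x}$ and a supergradient $g'_{i,y}$ at each point, and put $G_i=(G_{i,1},G_{i,2})=(g'_{i,x},-g'_{i,y})$. To treat the root in the same way, put
$$g_0(x,y)=\langle F(y),x-y\rangle,\qquad G_0(x,y)=(F(x),F(y)).$$
For $i\ge1$ and $w=(w_1,w_2)$ we have
$$g_i(w_1,y)-g_i(w)\le\langle G_{i,2}(w),w_2-y\rangle,\qquad g_i(w)-g_i(x,w_2)\le\langle G_{i,1}(w),w_1-x\rangle. \tag{1.4}$$
By monotonicity, the first inequality also holds for $i=0$ when $w_1=w_2$. An *evaluation* of $g_i$ returns $g_i$ and $G_i$ at one point. For $i=0$ it means one value of $F$.

**Assumption 2 (Smoothness and Boundedness).** For all $i\ge0$ and $s\in\{1,2\}$, we have $\|G_{i,s}\|\le M$ and
$$\|G_{i,s}(x,y)-G_{i,s}(x',y')\|\le L_i(\|x-x'\|+\|y-y'\|)+H_i .$$

The smooth case is $H_i=0$. Let $B$ be a common upper bound on $|g_i|$, $MD_i$, $L_iD_i^2$, and $H_iD_i$. It enters our complexity bounds only through logarithms. The usual cost of treating $g_i$ alone is
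$$\mathcal K_i(\varepsilon)=1+\frac{L_iD_i^2}{\varepsilon}+\frac{H_i^2D_i^2}{\varepsilon^2}.$$

**Tolerant solutions.** Fix tolerances $\varepsilon_0,\dots,\varepsilon_m\in(0,B]$, and let $\varepsilon_{\min}$ be the smallest. Define outer and inner sets by
$$\begin{aligned}
S_i^+&=\{x\in X_i:\ g_j(x,y)\le\varepsilon_j\ \ \forall y\in S_j^-,\ j\in C(i)\},\\
S_i^-&=\{x\in X_i:\ g_j(x,y)\le0\ \ \forall y\in S_j^+,\ j\in C(i)\}.
\end{aligned}$$
By induction, $S_i^-\subset S_i\subset S_i^+$. The set $S_0^+$ is the feasible set after the constraints of odd depth are relaxed by their tolerances. The set $S_0^-$ is the feasible set after those of even depth are relaxed. We call $\hat x$ a *tolerant solution* if
$$\hat x\in S_0^+\qquad\text{and}\qquad\langle F(x),\hat x-x\rangle\le\varepsilon_0\quad\forall x\in S_0^-. \tag{1.5}$$
We will assume $S_0^-\ne\emptyset$; the other inner sets may be empty. If only $\widetilde X\neq\emptyset$ is known, one can first replace $g_i$ by $g_i+\varepsilon_i$ at depths $2,4,\dots$, which makes $S_0^-$ equal to the original $\widetilde X$.

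**Exact index sets.** The second criterion asks for $\hat x\in X_0$ with
$$g_j(\hat x,y)\le\varepsilon\quad\forall y\in S_j,\ j\in C(0),\qquad\langle F(x),\hat x-x\rangle\le\varepsilon\quad\forall x\in\widetilde X. \tag{1.6}$$
For $d=1$, both (1.5) and (1.6) reduce to the criterion of [1]. Table 1 collects our bounds.

| Criterion | Hypothesis | Evaluations of $g_i$ at depth $l\ge 1$ | Result |
|---|---|---|---|
| (1.5) | $S_0^-\neq\emptyset$ | $\widetilde O(md\,\mathcal K_i(\varepsilon_i))$ | Theorem 2.4 |
| (1.5) | $S_0^-\neq\emptyset$ | $\widetilde O((m+n)d)$ | Theorem 2.5 |
| (1.6) | Slater margin $\rho$ | $\widetilde O(md^2\,\mathcal K_i(\varepsilon\kappa^{1-l}/d))$ | Theorem 3.1 |
| (1.6) | Slater margin $\rho$, smooth normalized data | $\Omega(\kappa^{l-1}/\varepsilon)$ for $l\ge2$ | Theorem 3.2 |

*Table 1. Here $n=\sum_in_i$, $\kappa=M\max_iD_i/\rho$, and $\widetilde O$ hides one logarithm.*

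## 2 The Nested Primal-Dual Method

Attach a multiplier $\lambda_j\ge0$ to every constraint. Node $i\geq 1$ then seeks to minimize $-g_i(x_{p(i)},x_i)+\sum_{j\in C(i)}\lambda_jg_j(x_i,x_j)$ over $x_i\in X_i$.

The inner loop keeps the multipliers fixed. Each function holds an anchor $u_i\in X_{p(i)}\times X_i$ and supplies a quadratic model to each of its two nodes. It refreshes these models at its own frequency.

**Algorithm 1 (Local steps with fixed multipliers).**

*Inputs:* $\lambda\in\mathbb R^m_+$, parameters $\tau_i>0$, and powers of two $K_i$ for $i=0,\dots,m$.

*Init:* Choose $x_i^0\in X_i$, and set $u_i=(x^0_{p(i)},x_i^0)$ and $K=\max_iK_i$. For each $i$, split $\{1,\dots,K\}$ into $K_i$ consecutive *periods* of equal length.

*For $k=1,\dots,K$:*

1. For each $i$ whose period starts at $k$, set
$$\phi_{i,s}(x)=\langle G_{i,s}(u_i),x\rangle+\tfrac{\tau_i}{2}\|x-u_{i,s}\|^2,\qquad s=1,2.$$
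2. For each $i$, compute by one projection
$$x_i^k=\operatorname*{argmin}_{x\in X_i}\Big\{\phi_{i,2}(x)+\sum_{j\in C(i)}\lambda_j\phi_{j,1}(x)\Big\}.$$
3. For each $i$ whose period ends at $k$, let $w_i$ be the average of the pairs $(x_{p(i)},x_i)$ generated during that period. Record the number
$$g_i(w_i)+\tfrac{\tau_i}{4}\big(\|w_{i,1}-u_{i,1}\|^2-\|w_{i,2}-u_{i,2}\|^2\big),$$
and then update $u_i\leftarrow\Pi_{X_{p(i)}\times X_i}\big(w_i-(G_i(w_i)-G_i(u_i))/\tau_i\big)$.

*Output:* $\bar x_i=\frac1K\sum_kx_i^k$, and the mean $v_i$ of the numbers recorded for $i$.

The function $g_i$ is evaluated $2K_i$ times. The two components of $u_0$ always agree, as do those of $w_0$. Hence $v_0=0$.

The outer loop searches for the multipliers. Nodes of even depth play against nodes of odd depth, so we multiply together the multipliers of equal parity along each path. With $R=2B/\varepsilon_{\min}\ge2$, these products range over the $m$-dimensional polytope
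$$\mathcal A=\{a\in\mathbb R^{m+1}:\ a_0=1,\ \ 0\le a_i\le R\,a_{p(p(i))}\ \text{ for } i\ge1\}.$$

**Algorithm 2 (Nested primal-dual method).**

*For $t=1,\dots,T$:*

1. Let $a^t$ be the centroid of $\{a\in\mathcal A:\ \ell_s(a)\ge0\text{ for all }s<t\}$.
2. Run Algorithm 1 with $\lambda_i=a_i^t/a^t_{p(p(i))}$, obtaining $\bar x^t$ and $v^t$.
3. With $b_i^t=v_i^t-\varepsilon_i/8$, define
$$\ell_t(a)=\sum_{i=1}^mb_i^t\big(a_i\,a^t_{p(i)}-a_i^t\,a_{p(i)}\big).$$

*Output:* $\hat x=\sum_t\pi_t\bar x_0^t$, where $\pi\in\Delta_T$ minimizes $\max_{a\in\mathcal A}\sum_t\pi_t\ell_t(a)$.

Each $\ell_t$ is affine and vanishes at $a^t$. Each centroid therefore lies in the relative interior of $\mathcal A$, so $a^t>0$. The weights $\pi$ are found by linear programming.

### 2.1 Convergence Analysis of the Nested Method

Let $z=(a,x)$ and $z'=(a',x')$ belong to $\mathcal A\times\prod_iX_i$. We use the gap function
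$$Q(z',z)=\sum_{i=0}^ma_i\,Q_i(z',x_i),$$
whose components are
$$Q_i(z',y)=a'_{p(i)}\Big(g_i(x'_{p(i)},y)-\frac{\varepsilon_i}4\Big)-\sum_{j\in C(i)}a'_j\,g_j(y,x'_j).$$
For $d=1$ and zero tolerances, $Q$ is the gap function of [1]. We first bound $Q$ along the iterates. We then show that a small gap yields a tolerant solution.

In Algorithm 1, let $\phi^k_{i,s}$ be the models in force at step $k$, and put
$$A_{i,1}(x)=\frac1K\sum_k\langle\nabla\phi^k_{i,1}(x^k_{p(i)}),x^k_{p(i)}-x\rangle,\qquad A_{i,2}(y)=\frac1K\sum_k\langle\nabla\phi^k_{i,2}(x^k_i),x^k_i-y\rangle .$$

**Lemma 2.1.** *Suppose that*
$$\tau_i\ge3L_i,\qquad\frac{\tau_iD_i^2}{2K_i}+\frac{3H_i^2}{2\tau_i}\le\frac{\varepsilon_i}8. \tag{2.1}$$
*Then, for all $x\in X_{p(i)}$ and $y\in X_i$,*
$$g_i(\bar x_{p(i)},y)-v_i\le A_{i,2}(y)+\varepsilon_i/8\qquad(i\ge0), \tag{2.2}$$
$$v_i-g_i(x,\bar x_i)\le A_{i,1}(x)+\varepsilon_i/8\qquad(i\ge1). \tag{2.3}$$

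*Proof.* Drop the index $i$ and fix one period, with anchor $u$, average $w$, and new anchor $u^+$. Put $\delta_s=\|w_s-u_s\|$ and $e_s=G_s(w)-G_s(u)$, so that
$$G_s(w)=\nabla\phi_s(w_s)-\tau(w_s-u_s)+e_s.$$
Let $\xi$ be a point of the simple set on side $s$. Expanding squares, and using that projection is nonexpansive, gives
$$-\tau\langle w_s-u_s,w_s-\xi\rangle=\tfrac\tau2\big(\|\xi-u_s\|^2-\|\xi-w_s\|^2-\delta_s^2\big),$$
$$\langle e_s,w_s-\xi\rangle\le\tfrac\tau2\big(\|\xi-w_s\|^2-\|\xi-u_s^+\|^2\big)+\tfrac1{2\tau}\|e_s\|^2.$$
Assumption 2 gives $\|e_s\|^2\le3L^2(\delta_1^2+\delta_2^2)+3H^2$. Since $\tau\ge3L$,
$$\tfrac1{2\tau}\|e_s\|^2-\tfrac\tau2\delta_s^2\le(-1)^sc+\tfrac{3H^2}{2\tau},\qquad\text{where } c=\tfrac\tau4(\delta_1^2-\delta_2^2).$$
Combining these relations,
$$\langle G_s(w),w_s-\xi\rangle-(-1)^sc\le\langle\nabla\phi_s(w_s),w_s-\xi\rangle+\tfrac\tau2\big(\|\xi-u_s\|^2-\|\xi-u_s^+\|^2\big)+\tfrac{3H^2}{2\tau}.$$

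By (1.4), the left side is at least $g(w_1,\xi)-(g(w)+c)$ for $s=2$. For $s=1$ and $i\ge1$, it is at least $(g(w)+c)-g(\xi,w_2)$. Here $g(w)+c$ is the recorded number.

The map $x'\mapsto\langle\nabla\phi_s(x'),x'-\xi\rangle$ is a convex quadratic, so its value at $w_s$ is at most its average over the period. Now average over the $K_i$ periods. The squared distances telescope and contribute at most $\tau D_i^2/(2K_i)$. The mean of the points $w$ is $(\bar x_{p(i)},\bar x_i)$. Jensen's inequality and (2.1) then give (2.2) and (2.3). ∎

**Lemma 2.2.** *Suppose that (2.1) holds for every $i$, and let $z^t=(a^t,\bar x^t)$. Then $Q(z^t,z)\le\ell_t(a)$ for all $z=(a,x)$.*

*Proof.* Omit the superscript $t$ on $\bar x$, $v$, and $b$, and set $b_0=0$. The optimality condition in step 2 of Algorithm 1 gives
$$A_{i,2}(y)+\sum_{j\in C(i)}\lambda_jA_{j,1}(y)\le0\qquad\forall y\in X_i.$$
Add (2.2) for node $i$ to $\lambda_j$ times (2.3) for each child $j$. This yields
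$$g_i(\bar x_{p(i)},y)-\sum_{j\in C(i)}\lambda_jg_j(y,\bar x_j)\le v_i+\frac{\varepsilon_i}8-\sum_{j\in C(i)}\lambda_j\Big(v_j-\frac{\varepsilon_j}8\Big)\le b_i+\frac{\varepsilon_i}4-\sum_{j\in C(i)}\lambda_jb_j .$$
Multiply by $a^t_{p(i)}$ and use $a^t_{p(i)}\lambda_j=a_j^t$ to obtain
$$Q_i(z^t,y)\le a^t_{p(i)}b_i-\sum_{j\in C(i)}a_j^tb_j.$$
Taking $y=x_i$, multiplying by $a_i\geq 0$, and summing over $i$ proves the claim. ∎

The error $\lambda_j\varepsilon_j/8$ in this proof can be large. It is absorbed into $b_j$ and reappears at node $j$ as an error of only $\varepsilon_j/8$. This is why the length of the inner loop does not depend on the multipliers.

The next lemma is a standard accuracy certificate [18]. It uses Grünbaum's theorem [20]: a halfspace whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

**Lemma 2.3.** *Let $Z$ be a compact convex set of dimension $N\geq1$. Let $\ell_1,\dots,\ell_T$ be affine functions with $|\ell_t|\le V$ on $Z$. Suppose that $\ell_t$ vanishes at the centroid of $Z_t=\{z\in Z:\ell_s(z)\ge0\ \forall s<t\}$. Then*
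$$\min_{\pi\in\Delta_T}\max_{z\in Z}\sum_t\pi_t\ell_t(z)\le2Ve^{-T/(3N)}.$$

*Proof.* By the minimax theorem, the left side equals $\omega=\max_Z\min_t\ell_t$. Let $z^*$ attain this maximum. We may assume $\omega>0$, and then no $\ell_t$ is constant on $Z$. For $\theta=\omega/(\omega+V)\ge\omega/(2V)$, the set $(1-\theta)z^*+\theta Z$ lies in $Z_{T+1}$. Comparing volumes gives $\theta^N\le(1-1/e)^T\le e^{-T/3}$. ∎

**Proposition 1.** *Suppose that $S_0^-\ne\emptyset$ and that $\hat z=(\hat a,\hat x)$ satisfies $\sup_zQ(\hat z,z)\le\varepsilon_0/4$. Then $\hat x_0$ is a tolerant solution.*

*Proof.* Let $q_i=\sup_{y\in X_i}Q_i(\hat z,y)$. From the leaves upward, define
$$\beta_i=q_i+R\sum_{j\in C(i)}\sum_{k\in C(j)}[\beta_k]_+ .$$
We claim that, for every node $i$,
$$\hat a_{p(i)}\big(g_i(\hat x_{p(i)},y)-\varepsilon_i/4\big)\le\beta_i\qquad\forall y\in S_i^-. \tag{2.4}$$

We argue by induction from the leaves. The left side of (2.4) is at most $q_i+\sum_{j\in C(i)}\hat a_jg_j(y,\hat x_j)$. Consider a child $j$.

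- If $\hat x_j\in S_j^+$, then $g_j(y,\hat x_j)\le0$, because $y\in S_i^-$.
- Otherwise there are $k\in C(j)$ and $y'\in S_k^-$ with $g_k(\hat x_j,y')>\varepsilon_k$. The claim for $k$ gives $\beta_k\ge\frac34\varepsilon_k\hat a_j$. Hence $\hat a_jg_j(y,\hat x_j)\le B\hat a_j\le R[\beta_k]_+$.

Summing over $j$ proves (2.4).

Now choose $a\in\mathcal A$ from the root downward. For $k\geq1$, let $a_k=Ra_{p(p(k))}$ if $\beta_k>0$, and let $a_k=0$ otherwise. Then $a_k\beta_k=Ra_{p(p(k))}[\beta_k]_+$. When we express $\sum_ia_iq_i$ through the $\beta_i$, all terms of depth at least two cancel. Thus
$$\beta_0+R\sum_{j\in C(0)}[\beta_j]_+=\sum_ia_iq_i\le\varepsilon_0/4. \tag{2.5}$$

By (2.4) at the root, every $x\in S_0^-$ satisfies $\langle F(x),\hat x_0-x\rangle\le\beta_0+\varepsilon_0/4\le\varepsilon_0/2$. Since such an $x$ exists, we also have $\beta_0\ge-B-\varepsilon_0/4$. Then (2.5) gives $\beta_j\le3B/(2R)\le\frac34\varepsilon_j$ for $j\in C(0)$. Applying (2.4) to $j$, with $\hat a_0=1$, shows that $g_j(\hat x_0,y)\le\varepsilon_j$ on $S_j^-$. Hence $\hat x_0\in S_0^+$. ∎

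#### 2.1.1 Step-size policy and main result

**Theorem 2.4.** *Suppose that Assumptions 1 and 2 hold and that $S_0^-\ne\emptyset$. Let*
$$\tau_i=\max\Big\{3L_i,\ \frac{24H_i^2}{\varepsilon_i},\ \frac{\varepsilon_i}{D_i^2}\Big\},\qquad T=\big\lceil3m\ln(16mR^{d+2})\big\rceil,$$
*and let $K_i$ be the least power of two that is at least $8\tau_iD_i^2/\varepsilon_i$. Then Algorithm 2 returns a tolerant solution. For each $i=0,\dots,m$, the number of evaluations of $g_i$ is*
$$2TK_i=O\Big(md\,\log\frac{2mB}{\varepsilon_{\min}}\cdot\Big(1+\frac{L_iD_i^2}{\varepsilon_i}+\frac{H_i^2D_i^2}{\varepsilon_i^2}\Big)\Big).$$

*Proof.* Each of the two terms in the second condition of (2.1) is at most $\varepsilon_i/16$, so Lemma 2.2 applies.

Next we bound $\ell_t$. Since $\tau_iD_i^2\le12BR$, we have $|b_i^t|\le B+3BR+B/8\le4BR$. A node of depth $l$ has $a_i\le R^{\lceil l/2\rceil}$ on $\mathcal A$. Therefore $0\le a_ia'_{p(i)}\le R^d$ for all $a,a'\in\mathcal A$, and
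$$|\ell_t|\le V:=4BmR^{d+1}\quad\text{on }\mathcal A.$$
Lemmas 2.2 and 2.3 now give, for all $z$,
$$\sum_t\pi_tQ(z^t,z)\le\frac{2V}{16mR^{d+2}}=\frac{\varepsilon_{\min}}4 .$$

Define $\hat a=\sum_t\pi_ta^t$ and $\hat x_i=\sum_t\pi_ta_i^t\bar x_i^t/\hat a_i$. Then $\hat x_0$ is the output of the algorithm. Every $g_i$, including $g_0$, is convex in its first argument, and $g_j$ is concave in its second for $j\geq1$. Jensen's inequality therefore gives $Q_i(\hat z,y)\le\sum_t\pi_tQ_i(z^t,y)$ for all $i$ and $y$. Hence $\sup_zQ(\hat z,z)\le\varepsilon_0/4$, and Proposition 1 applies. Finally, $K_i\le16\tau_iD_i^2/\varepsilon_i$. ∎

**Remark.** The centroids are computed in dimension $m$, whatever the dimensions $n_i$, and they use no evaluations. The proof needs only a decrease of volume, so the ellipsoid method can replace them at the price of another factor $O(m)$. A finite list of ordinary convex constraints counts as one family, with a simplex as its index set.

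### 2.2 A Variant for Moderate Dimensions

When $n=\sum_in_i$ is small, the cutting planes can act on all variables at once.

**Theorem 2.5.** *Suppose that Assumptions 1 and 2 hold and that $S_0^-\ne\emptyset$. A tolerant solution can be found with $\lceil3(m+n)\ln(16mR^{d+2})\rceil$ evaluations of each $g_i$.*

*Proof.* The set $Z=\{(a_i,a_ix_i)_{i=0}^m:a\in\mathcal A,\ x_i\in X_i\}$ is compact and convex, and its dimension is at most $m+n$. A point in its relative interior has $a>0$, and so determines a pair $z^t=(a^t,x^t)$. With $w_i=(x^t_{p(i)},x^t_i)$, put
$$\ell_t(z)=\sum_{i=0}^ma_ia^t_{p(i)}\big[g_i(w_i)+\langle G_{i,2}(w_i),x_i^t-x_i\rangle\big]-\sum_{i=1}^ma_i^ta_{p(i)}\big[g_i(w_i)-\langle G_{i,1}(w_i),x^t_{p(i)}-x_{p(i)}\rangle\big].$$
This function is affine on $Z$ and vanishes at $z^t$. It dominates $Q(z^t,\cdot)$ by (1.4). Moreover, $|\ell_t|\le B+4BmR^d\le4BmR^{d+1}$. Take the points $z^t$ to be the centroids of Lemma 2.3, and finish as in the proof of Theorem 2.4. ∎

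## 3 Problems with Exact Index Sets

We now turn to criterion (1.6). Let $D=\max_iD_i$.

**Assumption 3 (Slater Points for the Index Sets).** There is $\rho\in(0,MD]$ such that every non-leaf node $i\ge1$ has a point $x_i^\circ\in X_i$ with $g_j(x_i^\circ,y)\le-\rho$ for all $y\in S_j$ and $j\in C(i)$.

No condition is placed on the root, and the method does not need the points $x_i^\circ$. Put $\kappa=MD/\rho$.

### 3.1 Convergence Guarantees for Algorithm 2

**Theorem 3.1.** *Suppose that Assumptions 1–3 hold, $\widetilde X\ne\emptyset$, and $0<\varepsilon\le MD$. Replace $g_j$ by $g_j-\varepsilon/3$ for $j\in C(0)$. Set $\varepsilon_0=\varepsilon$, and set $\varepsilon_i=\varepsilon\kappa^{1-l}/(3d)$ at depth $l\ge1$. Then $S_0^-\ne\emptyset$, and every tolerant solution satisfies (1.6) for the original problem.*

*Consequently, Algorithm 2 attains (1.6) with $O(T\mathcal K_0(\varepsilon))$ evaluations of $F$ and $O(T\mathcal K_i(\varepsilon\kappa^{1-l}/d))$ evaluations of each $g_i$ of depth $l$, where $T=O(md\log(2mB\kappa^d/\varepsilon))$.*

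*Proof.* Put $E_l=(d-l)\varepsilon\kappa^{1-l}/(3d)$. We claim that, for each node $i$ of depth $l\ge1$,
$$\text{every } y\in S_i^+ \text{ has some } y'\in S_i^- \text{ with } M\|y-y'\|\le E_l. \tag{3.1}$$
This is clear at a leaf. At another node, assume (3.1) for its children, and set
$$\theta=\frac{E_l}{MD}\le1,\qquad y'=(1-\theta)y+\theta x_i^\circ.$$
The definitions give $\theta\rho=\varepsilon_j+E_{l+1}$ for every $j\in C(i)$. Given $w\in S_j^+$, choose $w'\in S_j^-\subset S_j$ by (3.1). Since $g_j(y',\cdot)$ is $M$-Lipschitz and $g_j(\cdot,w')$ is convex,
$$g_j(y',w)\le g_j(y',w')+E_{l+1}\le\varepsilon_j-\theta\rho+E_{l+1}=0.$$
Thus $y'\in S_i^-$, which proves (3.1).

Now let $j\in C(0)$, let $g_j$ denote the original function, and note that $E_1\le\varepsilon/3$. If $x\in\widetilde X$, then (3.1) gives $g_j(x,\cdot)\le\varepsilon/3$ on $S_j^+$. Hence $\widetilde X$ is contained in the set $S_0^-$ of the shifted problem. This proves nonemptiness and the gap bound in (1.6).

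If $\hat x\in S_0^+$, then $g_j(\hat x,\cdot)\le\varepsilon/3+\varepsilon_j\le2\varepsilon/3$ on $S_j^-$. By (3.1), $g_j(\hat x,\cdot)\le\varepsilon$ on $S_j$. The evaluation counts follow from Theorem 2.4 with $2B$ in place of $B$. ∎

### 3.2 A Matching Lower Bound

**Theorem 3.2.** *Let $d\ge2$, $0<\rho\le1/16$, and $0<\varepsilon\le1/24$. Consider feasible problems on a path of depth $d$ that satisfy Assumptions 1–3 with $M=D_i=L_i=1$, $H_i=0$, and $B=2$. Let $N\ge1$ be an integer with*
$$N+1\le\frac{\rho^{1-d}}{1100\,\varepsilon}.$$
*No deterministic method that evaluates $g_d$ at most $N$ times can guarantee (1.6) on this class, even if it knows all the other data.*

*Proof.* We build a chain of scalar constraints that amplifies the value of a hard bilinear game. Let
$$\gamma_0=1,\qquad\gamma_j=\rho(1+2^{-j})\ \ (1\le j\le d-2),\qquad\gamma_{d-1}=8\rho,\qquad\delta=3\varepsilon\prod_{j=1}^{d-1}\gamma_j .$$
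Then $\delta\le24e\,\varepsilon\rho^{d-1}$, so $16\delta(N+1)\le1$.

*The game.* Let $U$ and $Y$ be the balls of radii $1/4$ and $1/2$ about the origin in $\mathbb R^{2N+1}$. Take orthonormal systems $\mathbf e_1,\dots,\mathbf e_N$ and $\mathbf f_0,\dots,\mathbf f_N$. Write $u_k=\langle\mathbf e_k,u\rangle$ and $y_k=\langle\mathbf f_k,y\rangle$, and let $u_0$ be the constant $4\delta\sqrt{N+1}$. For $\sigma\in\{0,1\}$, define
$$h_\sigma(u,y)=\frac12\sum_{k=0}^{N-1}y_k(u_k-u_{k+1})+\frac\sigma2\,y_Nu_N .$$
Then
$$\max_{y\in Y}h_\sigma(u,y)=\tfrac14\big\|(u_0-u_1,\dots,u_{N-1}-u_N,\sigma u_N)\big\|.$$
For $\sigma=0$, this vanishes when all $u_k$ equal $u_0$. For $\sigma=1$, the $N+1$ entries sum to $u_0$, so the minimum is $\delta$, attained at $u_k=u_0(1-k/(N+1))$. Both points lie in $U$, because $u_0\sqrt N\le1/4$. Thus $\min_U\max_Yh_\sigma=\sigma\delta$.

*The chain.* Let $F\equiv-1$, and take
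$$X_0=[-\tfrac12,\tfrac12],\quad X_j=[2^{-j-2}-1,\ 2^{-j-2}]\ \ (1\le j\le d-2),\quad X_{d-1}=[-\tfrac14,\tfrac14]\times U,\quad X_d=Y.$$
Denote the scalar coordinate at node $j<d$ by $s_j$. Set
$$g_{j+1}=\gamma_js_j+s_{j+1}\quad(0\le j\le d-2),\qquad g_d=\gamma_{d-1}s_{d-1}+h_\sigma(u,y).$$
The bilinear part of $h_\sigma$ has norm at most one, $u_0\le1/4$, and $\gamma_j\le1/2$ for $j\ge1$. These facts give the stated constants.

Put $r_d=\sigma\delta$ and $r_j=-r_{j+1}/\gamma_j$. Then $|r_0|=|r_1|=3\sigma\varepsilon$, and $|r_j|\le2^{-j-2}$ for $1\le j\le d-1$. So $r_j$ lies in the range of $s_j$. By induction from the leaf, $r_j$ is the largest value of $s_j$ on $S_j$.

To check Assumption 3, take $s_j$ at the left end of its range, together with an optimal $u$ when $j=d-1$. The worst-case constraint value is $\gamma_j(s_j-r_j)$. It is at most $-\gamma_j(1-2^{-j-1})\le-\rho$ for $1\le j\le d-2$, and at most $-8\rho(\frac14-\frac18)=-\rho$ for $j=d-1$.

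Criterion (1.6) now reads $|\hat x-r_0|\le\varepsilon$. The two values of $r_0$ differ by $3\varepsilon$, so no point satisfies it for both values of $\sigma$.

*The adversary.* We may assume that the method makes exactly $N$ queries. Fix $\mathbf f_0$. After the $t$-th query $(u^t,y^t)$, choose $\mathbf e_t$ orthogonal to $u^1,\dots,u^t$ and to the earlier $\mathbf e_k$. Likewise choose $\mathbf f_t$ orthogonal to $y^1,\dots,y^t$ and to the earlier $\mathbf f_k$. The dimension $2N+1$ allows this.

The $t$-th query then has $u_k=y_k=0$ for all $k\ge t$. Its answer involves only vectors of index at most $t$, and it does not depend on $\sigma$. The method therefore returns the same point on both problems and fails on one of them. ∎

**Remark.** Appending constraints that are identically $-1$ gives the same lower bound at any depth $l\geq2$ of a longer path. For smooth problems, Theorem 3.1 is thus optimal at each such level, up to logarithms and a polynomial in $m$. Letting $\rho\to0$ shows that (1.6) admits no dimension-free bound without regularity, already for $d=2$. Taking $d=2$ and $\rho=1/16$, and using the first part of Theorem 3.1, shows that the power $\varepsilon^{-1}$ in Theorem 2.4 cannot be improved.

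## 4 Application to Distributionally Robust Optimization

Consider a monotone VI with the constraint
$$g_1(x,P)=\sum_{s=1}^NP_s\,g(x,\xi_s)\le0\qquad\forall P\in\mathcal P. \tag{4.1}$$
Here $\xi_1,\dots,\xi_N$ are samples, and $\mathcal P\subset X_1=\Delta_N$ is an ambiguity set. We assume that $F$ is Lipschitz and that each $g(\cdot,\xi_s)$ is smooth and convex. Write $\widetilde X(\mathcal P)$ for the set of $x\in X_0$ satisfying (4.1).

### 4.1 Moment-based Ambiguity Set

Let $\mathcal P_\delta=\{P\in\Delta_N:\|AP-b\|\le\delta\}$. The ambiguity set of [1] is $\mathcal P_0$. There, the multipliers of $AP=b$ become primal variables, so the convergence bounds involve their norm. This norm can be arbitrarily large when the moment equations are nearly degenerate.

**Corollary 1.** *If $\widetilde X(\mathcal P_\delta)\ne\emptyset$, then Algorithm 2 finds $\hat x$ with*
$$\max_{P\in\mathcal P_0}g_1(\hat x,P)\le\varepsilon,\qquad\langle F(x),\hat x-x\rangle\le\varepsilon\quad\forall x\in\widetilde X(\mathcal P_\delta).$$
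*It uses $\widetilde O(1/\varepsilon)$ evaluations of $F$ and $g_1$, and $\widetilde O(1+\|A\|/\delta)$ products with $A$ and $A^\top$. These bounds do not depend on any multiplier or Hoffman constant.*

*Proof.* Let $X_2$ be the unit ball and $g_2(P,y)=\langle y,AP-b\rangle$. Take $\varepsilon_0=\varepsilon_1=\varepsilon$ and $\varepsilon_2=\delta$. Then $S_1^-=\mathcal P_0$ and $S_1^+=\mathcal P_\delta$. Apply Theorem 2.4. ∎

Feasibility here is measured with the exact ambiguity set. Only the comparison set in the gap depends on $\delta$.

### 4.2 Wasserstein Distance-Based Ambiguity Set

Let $c$ be a metric on the samples with largest value $c_{\max}$. Let $\mathcal W_r\subset\Delta_N$ be the Wasserstein ball of radius $r$ about the empirical distribution $\widehat P$. By Kantorovich–Rubinstein duality, the distance from $P$ to $\widehat P$ is the maximum of $\langle P-\widehat P,f\rangle$ over all $f\in[0,c_{\max}]^N$ with $f_s-f_{s'}\le c_{ss'}$. This gives a problem of depth three, with
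$$X_2=[0,c_{\max}]^N,\qquad g_2(P,f)=\langle P-\widehat P,f\rangle-r,$$
$$X_3=\Delta_{N^2},\qquad g_3(f,\omega)=\sum_{s,s'}\omega_{ss'}(f_s-f_{s'}-c_{ss'}).$$

Take $\varepsilon_0=\varepsilon_1=\varepsilon$ and $\varepsilon_2=\varepsilon_3=\delta\le r$. Duality gives $S_1^+=\mathcal W_{r+\delta}$. Integrating $f_s-f_{s'}\le c_{ss'}+\delta$ against an optimal transport plan gives $S_1^-\supset\mathcal W_{r-\delta}$.

Suppose that $\widetilde X(\mathcal W_{r+\delta})$ is nonempty. Theorem 2.4 then yields a point with gap at most $\varepsilon$ against this set and violation at most $\varepsilon$ on $\mathcal W_{r-\delta}$. It takes $\widetilde O(1/\varepsilon)$ evaluations of $F$ and $g_1$. The metric and the tolerance $\delta$ enter this count only through a logarithm.

## 5 Conclusion

We studied monotone variational inequalities whose index sets are defined recursively by semi-infinite constraints. With a tolerance on every constraint, nesting preserves the first-order rates at a polynomial cost, and no constraint qualification is needed. With exact index sets, each level multiplies the smooth complexity by the inverse Slater margin, and this loss is unavoidable.

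Two questions remain. We have not shown that the factor $md\log(m/\varepsilon)$ in Theorem 2.4 is necessary; at depth one, with moderate multipliers, PD-ConEx has no outer loop and does not pay it. We also do not know whether a single-loop method can attain a bound that is polynomial in the depth.

## References

[1] D. Thilakasiri and D. Boob. First-order methods for variational inequality problems with semi-infinite constraints. arXiv:2610.33329, 2026.

[2] Y. Yao, Q. Lin, and T. Yang. Deterministic and stochastic accelerated gradient method for convex semi-infinite optimization. arXiv:2310.10993, 2023.

[3] A. Ben-Tal, E. Hazan, T. Koren, and S. Mannor. Oracle-based robust optimization via online learning. *Operations Research*, 63, 2015.

[4] N. Ho-Nguyen and F. Kılınç-Karzan. Online first-order framework for robust convex optimization. *Operations Research*, 66, 2018.

[5] K. Postek and S. Shtern. First-order algorithms for robust optimization problems via convex-concave saddle-point Lagrangian reformulation. arXiv:2101.02669, 2021.

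[6] A. Ben-Tal, D. den Hertog, and J.-P. Vial. Deriving robust counterparts of nonlinear uncertain inequalities. *Mathematical Programming*, 149, 2015.

[7] Y. Xu and X. Ying. First-order methods for solving convex (strongly) concave minimax problems with functional constraints. arXiv:2606.19050, 2026.

[8] L. Zhang, N. He, and M. Muehlebach. Primal methods for variational inequality problems with functional constraints. arXiv:2403.12859, 2024.

[9] Q. Deng, G. Lan, and Z. Lin. Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization. arXiv:2412.06319, 2024.

[10] Y. Wu, Q. Luo, and Y. Ouyang. Parameter-free first-order method for constrained variational inequalities. arXiv:2611.00229, 2026.

[11] Z. Chen, M. Sim, and H. Xu. Distributionally robust optimization with infinitely constrained ambiguity sets. *Operations Research*, 67, 2019.

[12] R. G. Jeroslow. The polynomial hierarchy and a simple model for competitive analysis. *Mathematical Programming*, 32, 1985.

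[13] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[14] S. Gao, J. Avigad, and E. M. Clarke. Delta-decidability over the reals. *Proceedings of LICS*, 2012.

[15] B. von Stengel. Efficient computation of behavior strategies. *Games and Economic Behavior*, 14, 1996.

[16] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM Journal on Control and Optimization*, 38, 2000.

[17] G. Lan and Y. Ouyang. Mirror-prox sliding methods for solving a class of monotone variational inequalities. arXiv:2111.00996, 2021.

[18] A. Nemirovski, S. Onn, and U. G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35, 2010.

[19] C. H. Papadimitriou and T. Roughgarden. Computing correlated equilibria in multi-player games. *Journal of the ACM*, 55, 2008.

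[20] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

[21] A. Nemirovski. Information-based complexity of linear operator equations. *Journal of Complexity*, 8, 1992.

[22] Y. Ouyang and Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 185, 2021.

[23] A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. *SIAM Journal on Optimization*, 15, 2004.
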